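# THE SHARP RELATIVE ERROR TOLERANCE FOR ASYMPTOTIC FEASIBILITY OF THE DOUGLAS-RACHFORD ALGORITHM WITH A BOUNDED SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Mann iteration of the Douglas-Rachford algorithm for two intersecting closed convex sets in a Hilbert space, at least one of which is bounded. Let $\eta_n$ be the relative error tolerances, and let the relaxation parameters $\alpha_n\in(0,1]$ satisfy $t_n=1+\sum_{k<n}\alpha_k\to\infty$. We prove that the gap between the two shadow sequences tends to zero whenever $\eta_nt_n^{\eta_n^2/4}\to0$. In infinite dimension, we construct a counterexample for every nonincreasing tolerance sequence that violates this condition. In particular, for constant relaxation in infinite dimension, the tolerance $c\sqrt{\log\log n/\log n}$ guarantees a vanishing gap exactly when $c<\sqrt2$. In finite dimension, $\eta_n\to0$ is enough.

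**Keywords.** Convex feasibility; Counterexample; Douglas-Rachford algorithm; Relative error; Shadow sequence.

## 1. Introduction

Let $H$ be a real Hilbert space, and let $C,D\subset H$ be closed convex sets with $C\cap D\ne\emptyset$. The feasibility problem is to
$$\text{find } x\in C\cap D. \tag{1.1}$$
The Douglas-Rachford algorithm (DRA), in the form given by Lions and Mercier [10], iterates the operator $T=P_C(2P_D-I)+I-P_D$. We ask how accurately its steps must be performed.

In 1976, Rockafellar [11] studied the proximal point algorithm with errors bounded by $\eta_n$ times the step length, where $\sum\eta_n<\infty$. In 1992, Eckstein and Bertsekas [6] used the proximal point interpretation of DRA to allow summable absolute errors; see also Combettes [5]. In 2001, Han and He [8] weakened Rockafellar's requirement to $\sum\eta_n^2<\infty$.

Larger errors have been handled by changing the method or the goal. In 1999, Solodov and Svaiter [13] allowed a constant relative tolerance by adding a correction step, and Eckstein and Yao [7] later developed versions of DRA of this kind. Zaslavski [17] obtained approximate solutions under bounded errors in finite dimension. Le, Mordukhovich and Théra [9] did so in Hilbert spaces by Tikhonov regularization.

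In 2022, Wang and Wang [15] proposed the following Mann iteration for (1.1), which has no correction step:
$$\begin{cases}y_n=P_D(x_n+e_n),\\ z_n=P_C(2y_n-x_n-e_n),\\ x_{n+1}=x_n+\alpha_n(z_n-y_n+e_n),\end{cases} \tag{1.2}$$
where
$$\|e_n\|\le\eta_n\|T(x_n+e_n)-x_n\|. \tag{1.3}$$
Throughout, we assume that
$$\eta_n>0,\qquad \alpha_n\in(0,1],\qquad t_n:=1+\sum_{k<n}\alpha_k\to\infty .$$
By [15, Theorem 5.2], if $\sum\eta_n<\infty$, then $\{x_n\}$ converges weakly, the gap $y_n-z_n$ converges strongly to $0$, and the shadows $y_n,z_n$ converge weakly to a solution. Bùi, Luo and Wang [4] recently showed that DRA for two sets can fail to converge strongly even without errors.

In this paper, we determine how far the hypothesis on $\{\eta_n\}$ can be weakened for the conclusion $y_n-z_n\to0$ when one of the sets is bounded. The condition
$$\lim_{n\to\infty}\eta_n\,t_n^{\eta_n^2/4}=0 \tag{1.4}$$
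is sufficient, with no constraint qualification. For nonincreasing tolerances in infinite dimension, it is also necessary. Thus the threshold is logarithmic in $t_n$. In finite dimension, $\eta_n\to0$ suffices.

When the gap vanishes, all weak cluster points of the shadows solve (1.1), so the shadows converge weakly if the solution is unique. We do not assert convergence of $\{x_n\}$, or of the shadows when there are several solutions.

Section 3 proves sufficiency, Section 4 constructs the counterexample, and Section 5 states the resulting characterization.

## 2. Preliminaries

For a nonempty closed convex set $K$, we have $p=P_Kx$ if and only if
$$p\in K,\qquad \langle x-p,q-p\rangle\le0\quad\forall q\in K. \tag{2.1}$$
The operators $T$ and $F:=I-T$ are firmly nonexpansive [2]. In particular,
$$\langle Fx-Fx',x-x'\rangle\ge\|Fx-Fx'\|^2. \tag{2.2}$$
For algorithm (1.2), we write
$$u_n=T(x_n+e_n),\qquad v_n=x_n-u_n=y_n-z_n-e_n .$$
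Then $x_{n+1}=x_n-\alpha_nv_n$, and (1.3) reads $\|e_n\|\le\eta_n\|v_n\|$. Since $T$ is nonexpansive, (1.3) implies
$$\|v_n-Fx_n\|\le\eta_n\|v_n\|. \tag{2.3}$$

The first lemma says that $Fx$ almost maximizes $\langle x,\cdot\rangle$ over $D-C$. The defect depends on the size of the shadows and not on the size of $x$.

**Lemma 2.1.** *Let $x\in H$, $y'\in D$, $z'\in C$ and $g'=y'-z'$. Then*
$$\langle x,g'-Fx\rangle\le\|P_Dx\|\,\|g'\|+\|z'\|\,\|Fx\|.$$

*Proof.* Put $y=P_Dx$, $z=P_C(2y-x)$ and $g=Fx=y-z$. By (2.1), $\langle x-y,y'-y\rangle\le0$ and $\langle y+g-x,z'-z\rangle\le0$. Adding these gives
$$\langle x,g'-g\rangle\le\langle y,g'\rangle-\langle g,z'\rangle-\|g\|^2.\qquad\square$$

We also need some standard properties of the Moreau envelopes of a support function.

**Lemma 2.2.** *Let $K$ be a closed convex subset of the unit ball with $0\in K$. For $\tau\ge0$, put*
$$h_\tau(x)=\max_{p\in K}\Big\{\langle p,x\rangle-\frac\tau2\|p\|^2\Big\},\qquad h=h_0.$$
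*Then the following hold:*

(i) *$h_\tau$ is convex and $1$-Lipschitz, $0\le h_\tau(x)\le\|x\|$, and $0\le h_\tau-h_{\tau+1}\le1/2$;*

(ii) *$h_\tau(x)\le h(w)+\|x-w\|^2/(2\tau)$ for $\tau>0$ and $w\in H$;*

(iii) *$h_\tau(x)$ is continuously differentiable in $(\tau,x)$ for $\tau>0$, with $\nabla h_\tau(x)=P_K(x/\tau)$ and $\partial_\tau h_\tau(x)=-\frac12\|P_K(x/\tau)\|^2$;*

(iv) *if $q=P_Kx$ and $p=P_K(x/(1+\tau))$, then $h_1(x)-h_{1+\tau}(x)\le\tau\langle q,p\rangle-\frac\tau2\|p\|^2$.*

*Proof.* Parts (i) and (ii) follow from the definition. Part (iii) follows from $h_\tau(x)=\frac1{2\tau}\|x\|^2-\frac\tau2\operatorname{dist}(x/\tau,K)^2$. For (iv), let $w=x-\tau p$. By (2.1), $P_Kw=p$, so $h_{1+\tau}(x)=h_1(w)+\frac\tau2\|p\|^2$. Convexity gives $h_1(x)-h_1(w)\le\tau\langle q,p\rangle$. $\square$

## 3. The Sufficient Condition

We estimate $Fx_N$ through averages over the last iterations. This idea comes from the last-iterate analysis of subgradient methods by Shamir and Zhang [12]. Related arguments appear in [16], and gradient descent with relative errors is studied in [14]. Here $F$ need not be a gradient, and Lemma 2.1 takes the place of the subgradient inequality.

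Consider sequences satisfying (1.2) and (1.3). After a translation, $0\in C\cap D$. Fix $m<N$ with $S:=t_N-t_m\ge1$, and suppose that $\eta_n\le\eta\le1$ for $m\le n\le N$. Let
$$M_N=\max_{n\le N}\max\big\{1,\ \|P_Dx_n\|,\ \|P_C(2P_D-I)x_n\|,\ \|Fx_n\|,\ \|v_n\|\big\}.$$
Dividing the sets and all the vectors by $M_N$ preserves (1.2) and (1.3). Up to the end of Lemma 3.4, we use these rescaled data and write $f_n=Fx_n$. The letter $c$ denotes absolute constants, which may change from line to line.

We measure time backwards by $\tau_n=t_N-t_n$. Let $X:[0,S]\to H$ be the piecewise linear function with $X(\tau_n)=x_n$. Put $V(\tau)=v_n$ and $f(\tau)=f_n$ on $(\tau_{n+1},\tau_n]$, and $f(0)=f_N$. Then
$$X'=V\ \text{a.e.},\qquad \|V\|\le1,\qquad\|f\|\le1,\qquad\|V-f\|\le\eta\|V\|.$$
Apply Lemma 2.2 to $K=\operatorname{conv}\{0,f_m,\dots,f_N\}$. Since $\|X(\tau)-x_n\|\le1$ on $(\tau_{n+1},\tau_n]$, Lemma 2.1 gives
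$$\langle X(\tau),f(\sigma)-f(\tau)\rangle\le2\big(\|f(\sigma)\|+\|f(\tau)\|\big). \tag{3.1}$$
The same inequality holds with $0$ in place of $f(\sigma)$. Hence
$$0\le h(X(\tau))-\langle f(\tau),X(\tau)\rangle\le4. \tag{3.2}$$
For $0<\tau\le S$, define
$$A(\tau)=\frac1\tau\int_0^\tau\|V\|^2,\qquad \bar V(\tau)=\frac{X(\tau)-X(0)}\tau,\qquad \Phi(\tau)=\frac2\tau(h-h_\tau)(X(\tau)).$$
These functions are continuous, and $\|\bar V\|^2\le A\le1$. By Lemma 2.2 (i), (3.2) and the definition of $h_\tau$,
$$\Phi(S)\le\frac{2\|x_m\|}S,\qquad \Phi(\tau)\le\|f(\tau)\|^2+\frac8\tau. \tag{3.3}$$

**Lemma 3.1.** *For $m\le n<N$,*
$$\|f_{n+1}\|^2+\frac{\|f_{n+1}-f_n\|^2}{2\alpha_n}\le\|f_n\|^2+2\eta^2\alpha_n\|v_n\|^2. \tag{3.4}$$
*Consequently, $\|f_N\|^2\le\|f(\tau)\|^2+2\eta^2(\tau+1)$ for $0<\tau\le S$, and*
$$\|f_N\|^2\le4A(\tau)+4\eta^2\tau\qquad(1\le\tau\le S). \tag{3.5}$$

*Proof.* Let $d=f_{n+1}-f_n$. By (2.2), $\langle d,v_n\rangle\le-\|d\|^2/\alpha_n$. Thus
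$$\|f_{n+1}\|^2-\|f_n\|^2=2\langle d,f_n\rangle+\|d\|^2\le-\frac{\|d\|^2}{\alpha_n}+2\eta\|d\|\|v_n\|,$$
and Young's inequality gives (3.4). Summation gives the second assertion. Averaging it over $(0,\tau]$ and using $\|f\|\le2\|V\|$ gives (3.5). $\square$

The next lemma shows that $h$ nearly satisfies the energy identity of a gradient flow.

**Lemma 3.2.** *Let $1\le\tau\le S$ and $\delta(\tau)=\eta^{1/2}A(\tau)^{3/4}+\eta A(\tau)^{1/2}+\tau^{-1/4}$. Then*
$$\Big|\frac{h(X(\tau))-h(X(0))}\tau-A(\tau)\Big|\le c\,\delta(\tau) \tag{3.6}$$
*and*
$$A(\tau)\le2A(\tau)-\|\bar V(\tau)\|^2\le\Phi(\tau)+c\,\delta(\tau). \tag{3.7}$$

*Proof.* Write $A=A(\tau)$ and $\mu=\eta\sqrt A+\tau^{-1/2}\le\delta(\tau)$. The left side of (3.6) is at most $2$, so we may assume $\mu<1$. Divide $[0,\tau]$ into $J=\lfloor\tau\sqrt\mu\rfloor\ge1$ intervals $I_j=[(j-1)\lambda,j\lambda]$. Their length satisfies
$$1\le\mu^{-1/2}\le\lambda\le2\mu^{-1/2}.$$

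Let $o_j$ be the diameter of $f(I_j)$. It is at most the sum of $\|f_{n+1}-f_n\|$ over those $n$ with $(j-1)\lambda\le\tau_{n+1}<j\lambda$. The corresponding $\alpha_n$ have sum at most $\lambda+1\le2\lambda$. By the Cauchy-Schwarz inequality and (3.4),
$$\sum_jo_j^2\le2\lambda\sum_{0\le\tau_{n+1}<\tau}\frac{\|f_{n+1}-f_n\|^2}{\alpha_n}\le2\lambda\big(2+4\eta^2(\tau A+1)\big)\le12\lambda\tau\mu^2.$$
Therefore
$$\frac1J\sum_jo_j^2\le48\mu. \tag{3.8}$$

Put $\psi=\langle f,X\rangle$. For $I_j=[\sigma,\sigma']$, let $\varepsilon=2(\|f(\sigma)\|+\|f(\sigma')\|)$. Two applications of (3.1) give
$$\int_{I_j}\langle f(\sigma),V\rangle-\varepsilon\le\psi(\sigma')-\psi(\sigma)\le\int_{I_j}\langle f(\sigma'),V\rangle+\varepsilon.$$
On $I_j$, both $f(\sigma)$ and $f(\sigma')$ lie within $o_j+\eta\|V\|$ of $V$. Hence
$$\Big|\psi(\sigma')-\psi(\sigma)-\int_{I_j}\|V\|^2\Big|\le\int_{I_j}\Big(o_j\|V\|+\eta\|V\|^2+\frac4\lambda(2\|V\|+o_j)\Big).$$
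Sum over $j$ and divide by $\tau$. By (3.2), (3.8) and the Cauchy-Schwarz inequality, the left side of (3.6) is at most
$$c\big(\sqrt{\mu A}+\eta A+\mu+\tau^{-1}\big)\le c\,\delta(\tau).$$

Finally, Lemma 2.2 (ii) gives $h_\tau(X(\tau))\le h(X(0))+\frac\tau2\|\bar V(\tau)\|^2$. Together with (3.6), this proves (3.7). $\square$

The coefficient $1/2$ in the following estimate determines the exponent in (1.4).

**Lemma 3.3.** *For $1\le\tau\le\tau'\le S$,*
$$\Phi(\tau)\le\Phi(\tau')+\frac{\eta^2}2\int_\tau^{\tau'}\|V(\sigma)\|^2\,\frac{d\sigma}\sigma+c\,\tau^{-1/2}.$$

*Proof.* It suffices to treat $\tau'\le2\tau$, since the terms $(2^i\tau)^{-1/2}$ form a geometric series. Let $\xi$ solve
$$\xi'=P_K\xi+V-f\quad\text{on }[\tau,\tau'],\qquad\xi(\tau')=X(\tau').$$
A continuous, piecewise $C^1$ solution exists because $P_K$ is Lipschitz and $V-f$ is a step function. Put $q=P_K\xi$. By (3.2), $\langle X,q-f\rangle\le4$. By (2.1), $\langle\xi,f-q\rangle\le\langle q,f-q\rangle\le1$. Thus
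$$-\tfrac12\big(\|X-\xi\|^2\big)'=\langle X-\xi,q-f\rangle\le5,$$
and $\|X-\xi\|^2\le10\tau$ on $[\tau,\tau']$.

Define
$$G(\sigma)=\frac2\sigma(h_1-h_{1+\sigma})(\xi(\sigma)),\qquad p(\sigma)=P_K\Big(\frac{\xi(\sigma)}{1+\sigma}\Big).$$
Lemma 2.2 (i) gives $|G-\Phi|\le c\tau^{-1/2}$ on $[\tau,\tau']$. Lemma 2.2 (iv) gives $G\le2\langle q,p\rangle-\|p\|^2$. By Lemma 2.2 (iii),
$$\begin{aligned}\sigma G'&=-G+2\langle q-p,q+V-f\rangle+\|p\|^2\\&\ge2\|q-p\|^2+2\langle q-p,V-f\rangle\\&\ge-\tfrac12\|V-f\|^2\ge-\tfrac12\eta^2\|V\|^2.\end{aligned}$$
Divide by $\sigma$ and integrate. $\square$

**Lemma 3.4.** *If $\|x_m\|\le\eta^2S$, then*
$$A(\tau)\le c\big(\eta^2S^{\eta^2/2}+\tau^{-1/4}\big)\qquad(1\le\tau\le S).$$

*Proof.* Set
$$B(\tau)=\eta^2+\frac{\eta^2}2\int_\tau^SA(\sigma)\frac{d\sigma}\sigma.$$
Since $\|V\|^2=(\sigma A)'$ almost everywhere,
$$\int_\tau^S\|V\|^2\frac{d\sigma}\sigma=A(S)-A(\tau)+\int_\tau^SA\frac{d\sigma}\sigma\le1+\int_\tau^SA\frac{d\sigma}\sigma.$$
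Thus (3.3), (3.7) and Lemma 3.3 give
$$A\le B+c\big(\eta^2+\eta^{1/2}A^{3/4}+\eta A^{1/2}+\tau^{-1/4}\big). \tag{3.9}$$
By Young's inequality and $B\ge\eta^2$,
$$A\le c(B+\tau^{-1/4}). \tag{3.10}$$
Substituting this into the right side of (3.9) gives $A\le B+c(\eta^{1/2}B^{3/4}+\tau^{-1/8})$. Hence $Y=B^{1/4}$ satisfies, for an absolute constant $c_1$,
$$-\tau Y'=\frac{\eta^2A}{8B^{3/4}}\le\frac{\eta^2}8\big(Y+c_1\eta^{1/2}\big)+c_1\eta^{1/2}\tau^{-1/8}.$$
It follows that
$$-\Big(\tau^{\eta^2/8}\big(Y+c_1\eta^{1/2}\big)\Big)'\le c_1\eta^{1/2}S^{\eta^2/8}\tau^{-9/8}.$$
Since $Y(S)=\eta^{1/2}$, integration gives $Y\le c\eta^{1/2}S^{\eta^2/8}$ on $[1,S]$. Now use (3.10). $\square$

**Theorem 3.5.** *Let $C,D$ be intersecting closed convex sets, at least one of which is bounded. Suppose that either*

(a) *condition (1.4) holds, or*

(b) *$\dim H<\infty$ and $\eta_n\to0$.*

*Then, for any sequences satisfying (1.2) and (1.3), the following hold:*

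(i) *$y_n-z_n\to0$ strongly;*

(ii) *$\{y_n\}$ and $\{z_n\}$ are bounded, and their weak cluster points belong to $C\cap D$;*

(iii) *if (1.1) has a unique solution, then both sequences converge weakly to it.*

*Proof.* In both cases $\eta_n\to0$. For large $N$, let $L=\log t_N$, let $m$ be the first index with $t_m\ge t_N/L^3$, and put
$$\eta=\max\{1/L,\eta_m,\dots,\eta_N\}.$$
As $N\to\infty$, we have $m\to\infty$, $\eta\to0$ and $S/t_N\to1$. For the rescaled data and large $N$,
$$\|x_m\|\le\|x_0\|+t_m\le\eta^2S.$$
In particular, $\Phi(S)\to0$. We first show that the rescaled residual $f_N$ tends to $0$.

*Case (a).* We have $\eta t_m^{\eta^2/4}\to0$. This is clear when $\eta=1/L$, and it follows from (1.4) when $\eta=\eta_k$ with $k\ge m$. Eventually, therefore, $t_m^{\eta^2/4}\le1/\eta\le L$, which gives $\eta^2\le8(\log L)/L$. Thus
$$1\le(t_N/t_m)^{\eta^2}\le L^{3\eta^2}\to1,$$
and so $\eta^2S^{\eta^2/2}\to0$. By (3.5) and Lemma 3.4, $\limsup\|f_N\|^2\le c\tau^{-1/4}$ for every fixed $\tau\ge1$. Hence $f_N\to0$.

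*Case (b).* Suppose that $\|f_N\|\ge\gamma>0$ along a subsequence, and take all limits along it. Note that $1/\eta\le L\le S$, and that $\delta\to0$ uniformly on $[1/\eta,S]$. By (3.5) and (3.7), $\Phi(1/\eta)\ge\gamma^2/4-o(1)$.

Put $a_i=4^{-i}\gamma$ for $i\ge1$. For fixed $i$ and large $N$, there is a smallest $\sigma_i\in[1/\eta,S]$ with $\Phi(\sigma_i)=a_i^2$. We have $\|f\|^2\ge a_i^2-8\eta$ on $(0,\sigma_i]$: use Lemma 3.1 up to $1/\eta$, and (3.3) afterwards. Hence $A(\sigma_i)\ge a_i^2-o(1)$, and (3.7) yields
$$A(\sigma_i)\to a_i^2,\qquad\|\bar V(\sigma_i)\|\to a_i.$$
For $i<j$, we have $\sigma_i<\sigma_j$, and Lemma 3.3 gives
$$a_i^2-a_j^2\le\tfrac12\eta^2\log(\sigma_j/\sigma_i)+o(1).$$
Thus $\sigma_i/\sigma_j\to0$.

Let $\bar f_i\in K$ be the mean of $f$ over $[0,\sigma_i]$. Then $\|\bar f_i-\bar V(\sigma_i)\|\le\eta$. Since $h$ and $X$ are $1$-Lipschitz, (3.2) gives $\langle\bar f_i,X(0)\rangle\ge h(X(0))-4-2\sigma_i$. By (3.6),
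$$\langle\bar f_i,\bar V(\sigma_j)\rangle\le\frac{h(X(\sigma_j))-h(X(0))+4+2\sigma_i}{\sigma_j}=a_j^2+o(1).$$
Along a diagonal subsequence, each $\bar V(\sigma_i)/a_i$ converges to a unit vector $w_i$. These vectors satisfy $\langle w_i,w_j\rangle\le a_j/a_i\le1/4$ for all $i<j$, which contradicts the compactness of the unit sphere. Hence $f_N\to0$.

*Conclusion.* Return to the original scale. We have proved that $\|Fx_N\|/M_N\to0$. By (2.3), $\|v_n\|\le2\|Fx_n\|$ for large $n$. The two projections in the definition of $M_N$ differ by $Fx_n$, and one of them lies in a bounded set. Thus, for some $R$ independent of $N$,
$$M_N\le R+2\max_{n\le N}\|Fx_n\|.$$
If $\{Fx_n\}$ were unbounded, then $\|Fx_N\|/M_N\ge1/3$ at all large indices where $\|Fx_N\|$ reaches a new maximum. Hence $\{M_N\}$ is bounded and $Fx_n\to0$. It follows that $y_n-z_n=v_n+e_n\to0$, which is (i).

Part (ii) follows because $C,D$ are weakly closed and one of them is bounded. Part (iii) follows from (ii). $\square$

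**Remark 3.6.** The proof of $Fx_n\to0$ uses only $x_{n+1}=x_n-\alpha_nv_n$ and (2.3). It therefore also covers errors in the outputs of the projections, provided that (2.3) holds.

## 4. The Counterexample

The construction has two parts. In a plane, relative errors of order $\eta$ can sustain a slow rotation with residual of order $\eta$. Criterion (1.3) then permits errors of order $\eta^2$ in orthogonal directions. We use these to drive a long excursion that ends with a gap of size one.

The formula for DRA on two lines is classical [1], and rotations are a known obstruction to constant relative tolerances [13].

**Lemma 4.1.** *Identify $\mathbb R^2$ with $\mathbb C$. Let $0<\omega\le1/4$, $C=\mathbb R(1-i\omega)$ and $D=\mathbb R$. Given $x_n$, the error in (1.2) can be chosen so that $|x_{n+1}|$ is any prescribed number between $|x_n|$ and $\sqrt{1+\alpha_n\omega^2}\,|x_n|$, while*
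$$|e_n|\le2\omega|v_n|,\qquad|e_n|\le|x_n|,\qquad|v_n|\ge|y_n-z_n|\ge\frac\omega2|x_n|.$$
*If instead $e_n=0$, then $|x_{n+1}|^2\le(1-\alpha_n\omega^2/2)|x_n|^2$.*

*Proof.* Here $Tx=x/(1+i\omega)$. For $0\le\kappa\le2\omega^2$, put $u=x_n/(1-\kappa+i\omega)$ and $e_n=\kappa u$. Then
$$u_n=u,\qquad v_n=(i\omega-\kappa)u,\qquad y_n-z_n=i\omega u.$$
The stated bounds follow from $|x_n|/2\le|u|\le2|x_n|$. Moreover,
$$|x_{n+1}|^2-|x_n|^2=\alpha_n\big[2\kappa-(2-\alpha_n)(\kappa^2+\omega^2)\big]|u|^2.$$
For $\kappa=0$, this is at most $-\alpha_n\omega^2|x_n|^2/(1+\omega^2)$. For $\kappa=2\omega^2$, the bracket is at least $\omega^2$ and $|u|\ge|x_n|$. The intermediate value theorem completes the proof. $\square$

The second part uses a Gaussian curve. Bauschke and Tung [3] used such curves to construct firmly nonexpansive iterations that do not converge strongly.

**Lemma 4.2.** *Let $a>0$, and let $b$ be a unit vector in an infinite-dimensional Hilbert space $E$. There is a curve $\Gamma:[0,1]\to E$ such that:*

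(i) *$\|\Gamma(s)\|=s$, $\Gamma(1)=b$ and $\langle\Gamma(s),b\rangle\ge0$;*

(ii) *$\Gamma$ is Lipschitz with constant $\ell=\sqrt{1+1/a}$;*

(iii) *$r\mapsto\langle\Gamma(s),\Gamma(r)\rangle$ attains its maximum at $\hat s=\min\{1,s\exp(a)\}$.*

*Proof.* In $L^2(\mathbb R)$, put $\Gamma(0)=0$ and
$$\Gamma(s)(\zeta)=s\,(2/\pi)^{1/4}\exp\big(-(\zeta-a^{-1/2}\log s)^2\big).$$
For $s,r>0$, direct computation gives
$$\langle\Gamma(s),\Gamma(r)\rangle=sr\exp\Big(-\frac{\log^2(r/s)}{2a}\Big),\qquad\|\Gamma'(s)\|^2=1+\frac1a.$$
The logarithm of the inner product is a concave quadratic in $\log r$, maximal at $\log s+a$. Transfer the curve to $E$ by a linear isometry that takes $\Gamma(1)$ to $b$. $\square$

**Lemma 4.3.** *Let $0<\eta<1$, $0<\rho\le1$ and $a=\eta^2(1-\eta)^2/4$. Let $\Gamma$ be the curve of Lemma 4.2 in a closed subspace $E$ of $H$. Let $K\subset H$ be a closed convex set that contains the curve and satisfies $P_EK\subset\overline{\operatorname{conv}}\,\Gamma([0,1])$. Suppose that $k<N$ and*
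$$\rho\Big(\frac{t_N-t_k+2}5\Big)^a\ge3,\qquad x_k\in E,\qquad\|x_k\|\le\rho\sqrt a. \tag{4.1}$$
*Then, for $C=\{0\}$ and $D=K$, there are errors in (1.2) such that*
$$\|e_n\|^2\le\eta^2\big(\|v_n\|^2+\rho^2\big)\qquad(k\le n<N), \tag{4.2}$$
*and $y_k=0$, $y_{N-1}=b$, $x_N=2b$.*

*Proof.* Here $T=I-P_K$. Suppose that $v\in H$, and that $g\in K$ maximizes $\langle x_n-v,\cdot\rangle$ over $K$. By (2.1), the error $e_n=g-v$ produces $y_n=g$ and $v_n=v$. We specify each step in this way. All our vectors lie in $E$, so maximality needs to be checked only on the curve.

Put $\theta_n=t_N-t_n+2$ and $\beta=a\ell=\sqrt{a+a^2}$. Define
$$s_k=0,\qquad r_n=\sqrt{s_n^2+\rho^2},\qquad s_{n+1}=\min\Big\{1,\ s_n+\frac{a\alpha_nr_n}{\theta_{n+1}}\Big\}.$$
By convexity, $r_{n+1}\ge r_n+(s_n/r_n)(s_{n+1}-s_n)$. If $s_{n+1}<1$, Bernoulli's inequality therefore gives
$$\frac{s_{n+1}+r_{n+1}}{s_n+r_n}\ge1+\frac{a\alpha_n}{\theta_{n+1}}\ge\Big(\frac{\theta_n}{\theta_{n+1}}\Big)^a.$$
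Thus $s_n<1$ implies $\rho(\theta_k/\theta_n)^a\le s_n+r_n<3$, and then $\theta_n>5$ by (4.1). The numbers $\theta_n$ decrease to $\theta_N=2$ in steps of at most $1$. Hence there is a first index $p$ with $s_p=1$, and $\theta_p\ge4$. In particular, $k<p<N$.

*The steps $k\le n<p$.* Define $d_n=x_n-\theta_n\Gamma(s_n)$ for $k\le n\le p$, and choose
$$v_n=\Gamma(s_n)+d_n,\qquad y_n=\Gamma(\hat s_n).$$
This is a valid step by Lemma 4.2 (iii), since $x_n-v_n=(\theta_n-1)\Gamma(s_n)$. Also $y_k=0$. The update gives
$$d_{n+1}=(1-\alpha_n)d_n-\theta_{n+1}\big(\Gamma(s_{n+1})-\Gamma(s_n)\big),$$
so $\|d_{n+1}\|\le(1-\alpha_n)\|d_n\|+\alpha_n\beta r_n$. Since $\|d_k\|\le\beta r_k$ and $\{r_n\}$ is nondecreasing, $\|d_n\|\le\beta r_n$ for $k\le n\le p$. Using $\exp(a)-1\le a+a^2$ and the triangle inequality, we obtain
$$\|e_n\|\le(2+a)\beta r_n,\qquad\sqrt{\|v_n\|^2+\rho^2}\ge(1-\beta)r_n. \tag{4.3}$$

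*The steps $p\le n<N$.* Put $w=d_p/(\theta_p-2)$. Then $\|w\|\le\beta r_p/2$, so $\ell\|w\|\le(1+a)r_p/2\le1$. Choose $v_n=b+w$ and $y_n=b$. This gives
$$x_n=\theta_nb+(\theta_n-2)w,\qquad x_n-v_n=(\theta_n-1)b+(\theta_n-3)w.$$
Since $|\theta_n-3|\le\theta_n-1$, for every $s\in[0,1]$ we have
$$\langle x_n-v_n,b-\Gamma(s)\rangle\ge(\theta_n-1)(1-s)(1-\ell\|w\|)\ge0.$$
The steps are therefore valid, and they end at $x_N=2b$. Here $e_n=-w$, so (4.3) still holds.

Finally, $2\sqrt a=\eta(1-\eta)$ gives
$$(2+a)\beta\le\eta(1-\eta)(1+2a)\le\eta(1-\eta/2).$$
In particular $\beta\le\eta/2$, and hence $(2+a)\beta\le\eta(1-\beta)$. Thus (4.3) implies (4.2). $\square$

**Theorem 4.4.** *Let $H$ be infinite-dimensional. Suppose that $\{\eta_n\}$ is nonincreasing and that (1.4) fails. Then there are bounded closed convex sets $C,D\subset H$ with $C\cap D=\{0\}$, and sequences satisfying (1.2) and (1.3), such that:*

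(i) *$\limsup\|y_n-z_n\|\ge1$;*

(ii) *$\{y_n\}$ has a weak cluster point at distance at least $1$ from $C$;*

(iii) *$\{y_n\}$ does not converge weakly.*

*Proof.* Choose $\gamma\in(0,1]$ such that $\mathcal N=\{N:\eta_Nt_N^{\eta_N^2/4}\ge\gamma\}$ is infinite, and put $M=40/\gamma$. For $N\in\mathcal N$, define $\eta>0$ by
$$\eta\,t_N^{\eta^2/4}=\gamma.$$
Then $\eta\le\eta_n$ for all $n\le N$. Associate with $N$ the numbers
$$a=\frac{\eta^2(1-\eta)^2}4,\qquad\omega=\frac\eta4,\qquad\rho=\frac{M\eta}{10},$$
and the first index $k$ with $t_k\ge t_N/2$.

As $N\to\infty$ in $\mathcal N$, we have $\eta\to0$, and $t_N=(\gamma/\eta)^{4/\eta^2}$ grows faster than every power of $1/\eta$. Also $\eta^3\log t_N=4\eta\log(\gamma/\eta)\to0$. Since $0\le\eta^2/4-a\le\eta^3/2$, it follows that
$$\rho\,(t_N/10)^a\to M\gamma/10=4.$$
Consequently, for fixed $j$ and $m$, every sufficiently large $N\in\mathcal N$ satisfies $\eta<1$, $\rho\le1$, $m<k<N$ and
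$$\rho\Big(\frac{t_N}{10}\Big)^a\ge3,\qquad 2\exp\Big(-\frac{t_k-t_m}2\Big)\le\rho\sqrt a,\qquad 2^{-j}\exp\Big(\frac{\omega^2(t_k-t_m)}4\Big)\ge M. \tag{4.4}$$

*Step 1: the planes.* Start with $m_1=0$. Given $m_j$, choose $N_j\in\mathcal N$ as above with $m=m_j$. Denote the associated quantities by $\eta^{(j)},a_j,\omega_j,\rho_j,k_j$. In the $j$th copy of $\mathbb C$, take the lines of Lemma 4.1 with $\omega=\omega_j$. Start at $x_0^j=2^{-j}$ and proceed as follows:

- for $n<m_j$, keep the modulus constant;
- for $m_j\le n<N_j$, make $|x_{n+1}^j|=\min\{M,\sqrt{1+\alpha_n\omega_j^2}\,|x_n^j|\}$;
- for $n\ge N_j$, use zero errors.

Since $\sqrt{1+s}\ge\exp(s/4)$ on $[0,1]$, (4.4) gives $|x_n^j|=M$ for $k_j\le n\le N_j$. Afterwards the modulus decreases to zero. Choose $m_{j+1}>N_j$ with $|x^j_{m_{j+1}}|\le2^{-j}$, and continue.

At any index, at most one plane has $|x_n^j|>2^{-j}$. Hence
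$$\sum_j|x_n^j|^2\le M^2+1. \tag{4.5}$$
Every plane satisfies $|e_n^j|\le\eta_n|v_n^j|$ for all $n$. For $k_j\le n<N_j$, Lemma 4.1 gives $|e_n^j|\le\eta^{(j)}|v_n^j|/2$ and $|v_n^j|\ge\eta^{(j)}M/8=5\rho_j/4$. Therefore
$$|e_n^j|^2\le(\eta^{(j)})^2\big(|v_n^j|^2-\rho_j^2\big)\qquad(k_j\le n<N_j). \tag{4.6}$$

*Step 2: the excursions.* Let $H_0=\mathbb Rb\oplus E_1\oplus E_2\oplus\cdots$, where $b$ is a unit vector and each $E_j$ is a copy of $\ell^2$. Take the curve $\Gamma_j$ of Lemma 4.2 in $\mathbb Rb\oplus E_j$ with $a=a_j$, and set
$$K=\overline{\operatorname{conv}}\bigcup_j\Gamma_j([0,1]).$$
The projection onto $\mathbb Rb\oplus E_j$ maps every other curve into the segment $[0,b]$. Thus $K$ satisfies the hypothesis of Lemma 4.3 for every $j$.

Run (1.2) in $H_0$ for the pair $(\{0\},K)$, starting at $0$. Use the errors of Lemma 4.3 for $k_j\le n<N_j$, and zero errors at all other indices. We must verify (4.1).

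The set $K$ contains $[0,b]$ and lies in the unit ball, so $P_K(sb)=\min\{s,1\}b$ for $s\ge0$. An exact step therefore takes $sb$, with $0\le s\le2$, to $s'b$ with $0\le s'\le(1-\alpha_n/2)s$. Each excursion ends at $2b$. By induction and (4.4), the iterate at $k_j$ is a multiple of $b$ with norm at most $\rho_j\sqrt{a_j}$. The first condition of (4.1) follows from (4.4) and $t_{N_j}-t_{k_j}+2\ge t_{N_j}/2$.

*Step 3: the product.* Let $H_1$ be the Hilbert sum of the planes, and let $\mathbb B$ be its closed ball of radius $2(M+1)$ about $0$. Put
$$U=\bigoplus_j\mathbb R(1-i\omega_j),\qquad W=\bigoplus_j\mathbb R,$$
$$C=\{0\}\times(U\cap\mathbb B),\qquad D=K\times(W\cap\mathbb B).$$
Identify $H_0\oplus H_1$ with a closed subspace of $H$. The sets are bounded, closed and convex, and $C\cap D=\{0\}$.

Combine the sequences of Steps 1 and 2. By (4.5) and $|e_n^j|\le|x_n^j|$, the resulting vectors belong to $H$, and the $H_1$ component of $x_n+e_n$ lies in $\mathbb B$. Projections onto subspaces and reflections in them preserve $\mathbb B$. Hence intersecting with $\mathbb B$ changes none of the projections, and (1.2) holds for $C,D$.

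For $k_j\le n<N_j$, add (4.2), (4.6) and the squared error bounds of the other planes. The terms containing $\rho_j^2$ cancel, and we obtain $\|e_n\|\le\eta_n\|v_n\|$. At all other indices, this bound holds in each component. Thus (1.3) holds.

Finally, $b$ is orthogonal to $C$, while
$$\langle y_{N_j-1},b\rangle=1,\qquad\langle y_{k_j},b\rangle=0.$$
Since $\{y_n\}$ is bounded, (i)–(iii) follow. $\square$

## 5. Applications

Fix $\{\alpha_n\}$. Call $\{\eta_n\}$ *safe in $H$* if $y_n-z_n\to0$ for every pair of intersecting closed convex sets in $H$, at least one of them bounded, and all sequences satisfying (1.2) and (1.3).

**Theorem 5.1.** *Let $\{\eta_n\}$ be nonincreasing.*

(i) *If $\dim H=\infty$, then $\{\eta_n\}$ is safe in $H$ if and only if $\eta_nt_n^{\eta_n^2/4}\to0$.*

(ii) *If $2\le\dim H<\infty$, then $\{\eta_n\}$ is safe in $H$ if and only if $\eta_n\to0$.*

*Proof.* By Theorems 3.5 and 4.4, only necessity in (ii) remains. Suppose that $\eta_n\ge\eta$ for all $n$, where $0<\eta\le1$. Apply Lemma 4.1 with $\omega=\eta/4$ and $|x_n|\equiv1$, and intersect the lines with the disc of radius $2$. Then (1.2) and (1.3) hold, but $|y_n-z_n|\ge\eta/8$ for all $n$. $\square$

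**Corollary 5.2.** *Let $\dim H=\infty$, $\alpha_n\equiv\alpha\in(0,1]$ and $c>0$. Put*
$$\eta_n=c\sqrt{\frac{\log\log n}{\log n}}\qquad(n\ge16),$$
*and $\eta_n=\eta_{16}$ for $n<16$. Then $\{\eta_n\}$ is safe in $H$ if and only if $c<\sqrt2$.*

*Proof.* The sequence is nonincreasing, and
$$\eta_nt_n^{\eta_n^2/4}\sim c\sqrt{\log\log n}\,(\log n)^{(c^2-2)/4}.\qquad\square$$

**Remark 5.3.** For constant relaxation, every sequence $\eta_n=(n+1)^{-\vartheta}$ with $\vartheta>0$ is safe, and so is $\eta_n=1/\sqrt{\log(n+2)}$. The summability condition of [15] requires $\vartheta>1$, and the square summability condition of [8] requires $\vartheta>1/2$. Those results need no bounded set and also give convergence of the governing sequence.

**Remark 5.4.** The boundedness assumption cannot be removed from Theorem 3.5 (a). Take $\alpha_n\equiv1$ and $\eta_n=(n+1)^{-\vartheta}$ with $0<\vartheta<1/2$. Let $C=U$ and $D=W$ be the subspaces of $H_1$ in Step 3 above, now with $N_j=2^j$ and $\omega_j=\eta_{N_j}/4$. In the $j$th plane, start at $2^{-j}$, use the largest growth allowed by Lemma 4.1 for $n\le N_j$, and use zero errors afterwards. The iterates belong to $H_1$ because $|x_n^j|\le2^{n-j}$. Both (1.3) and (1.4) hold, but
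$$\|y_{N_j}-z_{N_j}\|\ge2^{-j-1}\omega_j(1+\omega_j^2)^{N_j/2}\to\infty.$$
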